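# A Short Proof of the Lee Bounds under Stochastic Monotonicity and Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okamoto (2024) extended the Lee bounds to allow limited violations of monotonicity, and narrowed them under a symmetry restriction. This article derives both identification theorems from one two-by-two table of measures. Nonnegativity of its entries is the only restriction that the model places on the always-takers' treated outcomes, and the table itself supplies the population that proves sharpness. No earlier identification result is invoked. The argument also gives the exact identified set under symmetry, and it corrects the quantile in the symmetric upper bound when the outcome distribution has a gap.

## 1 Introduction

When treatment affects whose outcomes are recorded, the observed treated and control groups need not be comparable. Lee (2009) bounded the average effect for the always-takers, who would be observed under either assignment, by assuming that treatment removes nobody from the sample. Okamoto (2024) proved two extensions. Theorem 1 of that paper gives sharp bounds when treatment may remove a limited, randomly chosen fraction. Theorem 2 replaces trimmed means by quantiles when the always-takers' treated outcome is symmetrically distributed.

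The original proofs have two sources of complexity. The first is imported. Theorem 1 rests on Proposition 4 of Horowitz and Manski (1995), on the Fréchet inequality and, in the monotone case, on Lee's theorem. The sharpness in that proposition concerns a two-component mixture, which still has to be embedded in the selection model.

The second is the embedding, which is carried out in the proof of Theorem 2. It specifies four stratum probabilities and a conditional distribution function for each outcome in each stratum. One of these is defined piecewise, and another is a residual divided by its own mass. The pieces are then multiplied together and compared with the data.

This article avoids both. We sort the population by its two potential selection indicators and record, in each of the four cells, the *unnormalised* distribution of the treated outcome. Read in one direction, this table gives a single inequality between measures. Read in the other, it turns any solution of that inequality into a population, whose agreement with the data is checked by summing one row and one column. Nothing is divided by a stratum probability, so empty strata and exact monotonicity need no separate construction. Each theorem then takes a few lines.

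Both theorems are proved under their original hypotheses, subject to one necessary correction. As printed, the upper bound of Theorem 2 can fail when the observed distribution function is flat at the relevant level (Example 1). We prove a bound that is always valid and equals the printed one in every other case. We refer throughout to the arXiv version of 20 March 2024 and have not examined the journal version.

After a discussion of earlier work, Section 2 treats stochastic monotonicity and Section 3 adds symmetry. Section 4 concludes, and the Appendix contains the proofs.

### Related Literature

Trimming bounds go back to Horowitz and Manski (1995), who also bounded quantiles. Zhang and Rubin (2003), Imai (2008) and Lee (2009) developed them for selected samples. Honavar, Zhang and Liu (2026, Proposition 6.4) give an expository proof of the Lee bounds, and Kurisu, Okamoto and Otsu (2026) extend the bounds to outcomes in metric spaces.

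The closest precedent for our Lemma 1 is J. H. Lee (2026, Propositions 1 and 2), who obtains the same characterisation under exact monotonicity. That argument uses a likelihood ratio and a normalised residual distribution, and it has no stratum observed only under control. Semenova, Khandamiryan and Korobka (2026, Proposition 2.1) allow all four strata, using weight functions, the Fréchet interval and a dual formula for trimmed means. They do not impose the conditional independence in Assumption 2.2 below, so both arms are trimmed and the bounds differ. Neither result involves symmetry.

The individual devices used here are not new. Building latent types from nonnegative differences of subdensities is familiar from instrumental variable models (e.g., Kitagawa, 2015). The sign argument for Theorem 1 is that of the Neyman–Pearson lemma, or bathtub principle (Lieb and Loss, 2001, Theorem 1.14). The median inequality for Theorem 2 is a direct form of Okamoto's argument by contradiction. Arias-Castro and Jiang (2021) identify the largest symmetric component of a density as the minimum of the density and its reflection. Under tail smoothness, this reduces at the two bounds to Okamoto's folded density.

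Our contribution is the table that makes validity and sharpness a single argument in this model, and the short complete proofs that result.

## 2 Bounds under Stochastic Monotonicity

Section 2.1 sets out the model. Section 2.2 reduces it to one inequality and states the first theorem.

### 2.1 Selection Model and Assumptions

Individuals are i.i.d., so we omit their index. Each has potential outcomes $Y_1^*,Y_0^*$, potential selection indicators $S_1,S_0\in\{0,1\}$ and a treatment $D\in\{0,1\}$. We observe $(Y,S,D)$, where

$$
S=S_1D+S_0(1-D),\qquad Y=S\{Y_1^*D+Y_0^*(1-D)\}. \tag{2.1}
$$

The target is $\tau=\mathbb E[Y_1^*-Y_0^*\mid S_0=S_1=1]$.

**Assumption 2.1 (Independent Assignment).** $D$ is independent of $(Y_1^*,Y_0^*,S_1,S_0)$.

**Assumption 2.2 (Stochastic Monotonicity).**

(i) For a known $\vartheta_L\in(0,1]$, we have $\mathbb P[S_1=1\mid S_0=1]\ge\vartheta_L$.

(ii) Given $S_0=1$, the indicator $S_1$ is independent of $(Y_1^*,Y_0^*)$.

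Let $\alpha_d=\mathbb P[S=1\mid D=d]$, and let $F_d$ be the law of $Y$ given $D=d$ and $S=1$. We also write $F_1(y)$ for the distribution function, and $y_r=\inf\{y:F_1(y)\ge r\}$ for its quantiles. The mean of a law $G$ is $\mu(G)$. Put

$$
\eta_0=\mu(F_0),\quad q_0=\frac{\alpha_0}{\alpha_1},\quad
\vartheta_F=\frac{\alpha_0+\alpha_1-1}{\alpha_0},\quad
\vartheta=\max\{\vartheta_L,\vartheta_F\},\quad p=\vartheta q_0 .
$$

As is implicit in the original statements, $0<\mathbb P[D=1]<1$, $\alpha_0,\alpha_1>0$ and $\mathbb E|Y|<\infty$. Remark 1 in the Appendix covers infinite bounds.

A *population* is a joint law of $(Y_1^*,Y_0^*,S_1,S_0,D)$. It is *admissible* if its potential outcomes are continuous, it satisfies Assumptions 2.1 and 2.2, and it generates the observed law through (2.1). We assume throughout that the true population is admissible. "Continuous" may mean either atomless or absolutely continuous, since the proofs work for both readings. In either case $F_1(y_r)=r$.

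### 2.2 Domination and Partial Identification

The *always-taker law* of a population is the law of $Y_1^*$ given $S_0=S_1=1$. The always-takers form at least a fraction $p$ of the observed treated group, so $p$ times their law must fit under $F_1$. The next lemma says that nothing more is required. Inequalities between measures are meant on every Borel set.

**Lemma 1.** *We have $0<p\le1$. A probability measure $G$ on $\mathbb R$ is the always-taker law of an admissible population if and only if*

$$
pG\le F_1. \tag{2.2}
$$

*In every such population, $\tau=\mu(G)-\eta_0$.*

The mean of a solution of (2.2) is smallest when $pG$ fills $F_1$ from the left, and largest when it fills $F_1$ from the right. This gives the first theorem.

**Theorem 1 (Okamoto, 2024).** *The set of values of $\tau$ over admissible populations is exactly $[\Delta,\nabla]$, where*

$$
\begin{aligned}
\Delta&=\mathbb E[Y\mid D=1,\ S=1,\ Y\le y_p]-\eta_0,\\
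\nabla&=\mathbb E[Y\mid D=1,\ S=1,\ Y\ge y_{1-p}]-\eta_0 .
\end{aligned}
$$

Lee's (2009) bounds are the case $\vartheta_L=1$. Here they are a consequence of the proof rather than an input to it.

## 3 Bounds under Symmetry

### 3.1 Motivation and Idea

By Lemma 1, a shape restriction on the always-takers can be studied through (2.2) alone. Suppose that $G$ is symmetric about $m$. Then $pG$ has mass $p/2$ on each side of $m$, so $m$ cannot lie too far into either tail of $F_1$.

To see which centres occur, suppose that $F_1$ has a density $f$. A function symmetric about $m$ lies below $f$ exactly when it lies below

$$
h_m(y)=\min\{f(y),f(2m-y)\}.
$$

The mass available to a symmetric law centred at $m$ is therefore

$$
K(m)=\int h_m(y)\,dy=2\int_0^\infty\min\{f(m-a),f(m+a)\}\,da. \tag{3.1}
$$

### 3.2 Assumptions and Partial Identification

Let $G$ denote the always-taker law, and define the finite numbers

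$$
\ell=y_{p/2},\qquad u=y_{1-p/2},\qquad \bar u=\sup\{y:F_1(y)\le1-p/2\}.
$$

Note that $\bar u=u$ unless $F_1$ is flat at the level $1-p/2$. Okamoto's bounds are $\Delta^{\mathrm s}=\ell-\eta_0$ and $\nabla^{\mathrm s}=u-\eta_0$.

**Assumption 3.1 (Symmetry).** $G$ has a density that is symmetric about some point.

**Assumption 3.2 (Tail Smoothness).** $F_1$ has a density $f$ such that $f(\ell-a)\le f(\ell+a)$ and $f(u+a)\le f(u-a)$ for all $a\ge0$.

**Assumption 3.3 (Mean-Median Coincidence).** $\mu(G)$ is a median of $G$.

A centre of symmetry is both the mean and a median, so Assumption 3.1 implies Assumption 3.3.

**Theorem 2 (Okamoto, 2024, with the upper quantile corrected).**

*(i) Every admissible population that satisfies Assumption 3.1, or merely Assumption 3.3, has*

$$
\Delta^{\mathrm s}\le\tau\le\bar u-\eta_0 .
$$

*Moreover, $\tau\in[\Delta^{\mathrm s},\nabla^{\mathrm s}]$ if $\bar u=u$, or if $G$ has no median smaller than its mean.*

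*(ii) Under Assumption 3.2, each of $\Delta^{\mathrm s}$ and $\nabla^{\mathrm s}$ is the value of $\tau$ in an admissible population that satisfies Assumption 3.1.*

Part (ii) and the lower bound are exactly as in the original. The original also asserts $\tau\le\nabla^{\mathrm s}$ under symmetry without qualification. The next example shows that some qualification is needed.

**Example 1.** Let $\vartheta_L=1$, $S_1=1$ and $\mathbb P[S_0=1]=1/2$, so that $p=1/2$. Let $Y_1^*$ be uniform on $[-2,-1]\cup[1,2]$ given $S_0=1$, and uniform on $[-4,-2]$ given $S_0=0$. Independently, draw a standard normal $Y_0^*$ and a fair coin $D$.

Then $F_1$ is uniform on $[-4,-1]\cup[1,2]$, so $\ell=-3$, $u=-1$ and $\bar u=1$. Assumptions 2.1, 2.2 and 3.1 hold. So does Assumption 3.2, because the tails $[-4,-3]$ and $[1,2]$ reflect about $\ell$ and $u$ onto $[-3,-2]$ and $[-4,-3]$, respectively. Yet $\tau=0$, while $[\Delta^{\mathrm s},\nabla^{\mathrm s}]=[-3,-1]$. $\square$

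The issue does not arise in Okamoto's estimation theory, which assumes a positive density.

Two consequences follow at once. The first is Okamoto's Corollary 1. The second describes what symmetry identifies when tail smoothness is dropped.

**Corollary 1.** *Under Assumption 3.2, $[\Delta^{\mathrm s},\nabla^{\mathrm s}]\subseteq[\Delta,\nabla]$.*

**Corollary 2.** *Suppose that $F_1$ has a density. The set of values of $\tau$ over admissible populations that satisfy Assumption 3.1 is exactly $\{m-\eta_0:K(m)\ge p\}$.*

## 4 Conclusion

Under stochastic monotonicity, the data restrict the always-taker law only through $pG\le F_1$, and one table proves both directions of this statement. The trimmed-mean bounds, the quantile bounds and the identified set under symmetry are elementary consequences. Any other restriction on the always-taker law can be analysed from the same inequality, without constructing a new population.

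## Appendix: Proof of Theorems

**Proof of Lemma 1:** Since $Y=0$ whenever $S=0$, a population with independent assignment and the observed $\mathbb P[D=1]$ generates the observed law if and only if

$$
\mathbb P[Y_d^*\in\cdot\,,\ S_d=1]=\alpha_dF_d,\qquad d=0,1. \tag{A.1}
$$

Take an admissible population with always-taker law $G$, and let $t=\mathbb P[S_1=1\mid S_0=1]\in[\vartheta_L,1]$. By Assumption 2.2-(ii) and (A.1), $Y_0^*$ has law $F_0$ among the always-takers, so $\tau=\mu(G)-\eta_0$. The four measures $\mathbb P[Y_1^*\in\cdot\,,\ S_0=s_0,\ S_1=s_1]$ are

$$
\begin{array}{c|cc}
 & S_1=1 & S_1=0\\ \hline
S_0=1 & t\alpha_0\,G & (1-t)\alpha_0\,G\\[2pt]
S_0=0 & \alpha_1F_1-t\alpha_0\,G & (t-\vartheta_F)\alpha_0\,H
\end{array}
\tag{A.2}
$$

for some probability measure $H$. Indeed, Assumption 2.2-(ii) gives the top row, the left column sums to $\alpha_1F_1$ by (A.1), and the remaining mass is $1-\alpha_1-(1-t)\alpha_0=(t-\vartheta_F)\alpha_0$.

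Nonnegativity of the bottom row says that $tq_0G\le F_1$ and $t\ge\vartheta_F$. Hence $\vartheta\le t$, and (2.2) follows. Applied to the true population, this also shows that $0<\vartheta\le1$ and $0<p\le1$.

Conversely, let $G$ satisfy (2.2), and put $t=\vartheta$ and $H=G$ in (A.2). The entries are nonnegative and have total mass one, so they define a law for $(Y_1^*,S_0,S_1)$. Draw $Y_0^*$ from $F_0$ and $D$ from its observed law, independently of each other and of this triple. Then Assumption 2.1 holds. The left column sums to $\alpha_1F_1$ and the top row has mass $\alpha_0$, which gives (A.1). Given $S_0=1$, the vector $(Y_1^*,Y_0^*,S_1)$ has the product law $G\otimes F_0\otimes\mathrm{Bernoulli}(\vartheta)$, so Assumption 2.2 holds and the always-taker law is $G$. The outcomes are continuous because $F_0$ and $F_1$ are, and each entry of the table is at most a multiple of $F_1$. $\square$

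**Proof of Theorem 1:** Let $L$ and $U$ be $F_1$ conditioned on $\{y\le y_p\}$ and on $\{y\ge y_{1-p}\}$, so that $\Delta=\mu(L)-\eta_0$ and $\nabla=\mu(U)-\eta_0$. Both sets have mass $p$. Thus $L$, $U$ and all their mixtures satisfy (2.2), and by Lemma 1 every point of $[\Delta,\nabla]$ is attained.

Now let $G$ be any solution of (2.2). If $p=1$, then $G=F_1=L=U$. Otherwise $y_p$ and $y_{1-p}$ are finite. The signed measure $G-L$ has total mass zero. It is nonpositive to the left of $y_p$, where $pL=F_1$, and nonnegative to the right, where $L=0$. The measure $U-G$ likewise has total mass zero, with the same signs on the two sides of $y_{1-p}$. Therefore

$$
\begin{aligned}
\mu(G)-\mu(L)&=\int(y-y_p)\,d(G-L)\ge0,\\
\mu(U)-\mu(G)&=\int(y-y_{1-p})\,d(U-G)\ge0 .
\end{aligned}
$$

By Lemma 1, $\tau\in[\Delta,\nabla]$. $\square$

**Proof of Theorem 2:** (i) Let $m=\mu(G)$. The law $G$ is atomless with median $m$, so it gives mass $1/2$ to each side of $m$. Applying (2.2) to these two half-lines yields

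$$
p/2\le F_1(m)\le1-p/2,
$$

that is, $\ell\le m\le\bar u$. If $m>u$, then $F_1(m)=F_1(u)$, so neither $F_1$ nor $G$ has mass in $(u,m]$. In that case $\bar u>u$, and $u$ is a median of $G$ smaller than $m$. Either stated condition therefore gives $m\le u$. Subtracting $\eta_0$ proves (i).

(ii) Whenever $K(m)\ge p$, the density $h_m/K(m)$ is symmetric about $m$ and satisfies $p\,h_m/K(m)\le f$. Lemma 1 then gives an admissible population that satisfies Assumption 3.1 and has $\tau=m-\eta_0$. Under Assumption 3.2, (3.1) gives

$$
K(\ell)=2F_1(\ell)=p,\qquad K(u)=2\{1-F_1(u)\}=p,
$$

so both bounds are attained. $\square$

**Proof of Corollaries 1 and 2:** By Theorem 2-(ii), $\Delta^{\mathrm s}$ and $\nabla^{\mathrm s}$ are values of $\tau$ in admissible populations, so Theorem 1 places them in $[\Delta,\nabla]$. For Corollary 2, the sufficiency of $K(m)\ge p$ was just shown. Conversely, let $G$ satisfy (2.2) and have a density $g$ symmetric about $m$. Then $pg\le f$ almost everywhere, and reflection gives $pg\le h_m$ almost everywhere. Integrating yields $p\le K(m)$. $\square$

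**Remark 1 (Infinite Bounds).** Suppose that $\mathbb E|Y|=\infty$, and require only that the always-takers' outcomes be integrable. Then $p<1$, Lemma 1 holds for laws $G$ with a finite mean, and the validity arguments are unchanged, an infinite bound being trivially valid.

Theorem 1 also remains sharp. For $0<s<1-p$, the law $F_1$ conditioned on $(y_s,y_{s+p}]$ has bounded support and satisfies (2.2). By monotone convergence, its mean $\int_0^1y_{s+pv}\,dv$ tends to $\mu(L)$ as $s\downarrow0$ and to $\mu(U)$ as $s\uparrow1-p$. Mixtures give all intermediate values.

For Theorem 2-(ii), integrability is necessary. If a solution $G$ of (2.2) has median $\ell$ or $u$, then $pG$ equals $F_1$ on the corresponding tail. $\square$
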